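\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\RP}{\mathbb{RP}^2}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tls}{\sigma_{\mathrm{TLS}}}
\newcommand{\dproj}{d_{\mathrm{proj}}}
\newcommand{\diso}{d_{\mathrm{iso}}}
\newcommand{\perr}{p_{\mathrm{err}}}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dv}{div}

\title{Reconstructing a point cloud from its\\ total least squares hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

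\begin{document}
\maketitle

\begin{abstract}
The total least squares hypergraph of a planar sample records which triples of points are collinear up to a tolerance $t$. It was introduced as a preprocessing step for line clustering, after which the coordinates are discarded. We ask how much of the sample survives this step. For $N$ independent points with a regular density and $t\to0$, we show that the hypergraph determines almost all points, up to an isometry and a vanishing error, if and only if its mean degree diverges. Up to a projective map, it then determines them with an error of order $N^{-2}$. This rate is optimal and does not depend on $t$. We also obtain the optimal rate when hyperedges are added and removed adversarially. As a consequence, for two intersecting lines at any fixed noise level, the hypergraph alone attains the Bayes risk of the full data exactly when its expected number of hyperedges is superlinear.
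\end{abstract}

\tableofcontents

\section{Introduction}

Many subspace clustering methods begin by replacing the observations with a list of tuples that fit a common subspace. For points scattered around two intersecting lines, Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL} keep the triples whose total least squares (TLS) residual is below a threshold. They show that, as the noise vanishes, this hypergraph reveals the line memberships almost as well as the coordinates do.

A membership is one bit per point, and it is natural to ask what else the hypergraph retains. It lists no distances and no orientations, and a hyperedge typically joins three points that are far apart. When the threshold is small, most pairs of points lie in no hyperedge at all. We show that the hypergraph nevertheless determines the point cloud itself. For instance, $N\log\log N$ hyperedges locate $99\%$ of the points to within order $N^{-2}$ up to a projective map, whereas neighboring points are at distance of order $N^{-1/2}$.

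\subsection{Statistical model}

The TLS residual of $x_1,x_2,x_3\in\R^2$ is given by $\tls^2(x_1,x_2,x_3)=\min_L\sum_{a=1}^3 d(x_a,L)^2$, where $L$ ranges over lines. Following \cite{AAKL}, the TLS hypergraph of $Y\in(\R^2)^N$ at threshold $t>0$ is
\[
 H_t(Y)=\Bigl\{\{i,j,k\}\in\tbinom{[N]}3:\ \tls(Y_i,Y_j,Y_k)\le t\Bigr\}.
\]
Throughout, $X=(X_1,\dots,X_N)$ consists of independent points with a fixed density $f$ that satisfies the following condition, and $t=t_N$.

\begin{assumption}[Regular density]\label{ass}
The density $f$ is continuous and positive on an open convex set $\Omega\subset\R^2$, vanishes outside $\Omega$, and satisfies $f(x)\le Ce^{-c|x|}$ for some $C,c>0$.
\end{assumption}

For $t\le1$, the hypergraph $H_t(X)$ then has order $N^3t$ hyperedges on average (Lemma~\ref{lem:residual}), so its mean degree is of order $N^2t$.

\begin{example}\label{ex}
Assumption~\ref{ass} holds for the uniform law on a convex body. It also holds for the Gaussian line mixture model of \cite{AAKL},
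\[
 X_i=V_i\,v_{Z_i}+\sigma G_i .
\]
Here $v_1,v_2$ are unit vectors spanning distinct lines $L_1,L_2$, the labels $Z_i$ are uniform on $\{1,2\}$, the $V_i$ have a symmetric compactly supported law $\nu$, the $G_i$ are standard Gaussian vectors, and all of these are independent. We fix $\sigma>0$ and assume that $\nu$ is not the point mass at $0$.
\end{example}

We call $Y\in(\R^2)^N$ an \emph{$m$-realization} if $H_t(Y)$ and $H_t(X)$ differ in at most $m$ triples. Nothing else is required of $Y$. In particular, it need not resemble a sample from any density. For $\varepsilon\in(0,1)$, let $\dproj^\varepsilon(Y,X)$ be the infimum of the numbers $\delta$ for which some projective map $g$ satisfies
\[
 |g(Y_i)-X_i|\le\delta\qquad\text{for all but at most $\varepsilon N$ indices }i.
\]
Define $\diso^\varepsilon(Y,X)$ in the same way, with $g$ restricted to isometries.

\subsection{Related work}

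Affinities between tuples are used for subspace clustering in \cite{Agarwal,ChenLerman}, and \cite{Ahn} determines how many noisy similarity measurements are needed to recover the labels. The guarantees of \cite{AAKL} for the TLS hypergraph assume vanishing noise and use thresholds at which about a quarter of all triples are hyperedges. These works concern labels rather than positions. At the sparse end, the number of nearly collinear triples has Poisson limits \cite{SB,Moriya}, but such counts do not address reconstruction.

Recovering positions from combinatorial data has been studied for random geometric graphs \cite{Dani,HJM} and for comparisons of distances \cite{EJ}. There, each observation carries information about proximity. The closest result to ours is the rigidity theorem of Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec \cite[Theorem~4]{Goaoc}. It states that two compactly supported planar measures, which charge no line and whose supports have interior points, are projectively equivalent if they generate the same random order types. That theorem uses the orientations of all triples, concerns the infinite-sample limit, and gives no rate. The scale $N^{-2}$ appears in \cite{DDGG} as the precision to which random points must be read in order to compute their order type. Our lower bound uses a rounding argument of the same kind. Our main theorem goes in the opposite direction, from the combinatorial data to the coordinates.

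Projective rigidity of exact collinearities is studied in \cite{DGOS,Berman} and is a tool in \cite{Sarkar}. Under nondegeneracy conditions, \cite{DGOS} bounds the number of local degrees of freedom by $O(N/k)$ when each point lies in $k$ collinear triples, which is a constant only for linear degrees. For approximate collinearities, \cite{ADSW} bounds the dimension of the configuration. In our random setting, we obtain global uniqueness and optimal stability at arbitrarily slowly growing degrees.

Several ideas in the proof come from elsewhere. Transferring a rigidity statement to a sparse random subset follows the plan of Conlon and Gowers for Freiman homomorphisms \cite{CG}. Comparing thin and thick strips through approximate orthogonality is Roth's method \cite{Roth}, now also known as the high--low method \cite{GSW,CPZ}. We exclude degenerate realizations with Forster's theorem \cite{Forster}, and improve the error by a blow-up argument of the type used in regularity theory. Appendix~\ref{app} contains measurable variants of the classical fundamental theorem of projective geometry, proved in the form that we need.

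\subsection{Contributions}

We establish three results for thresholds $t_N\to0$.
\begin{enumerate}
\item The TLS hypergraph determines the sample asymptotically, up to an isometry, if and only if $N^2t_N\to\infty$. No knowledge of $f$ is needed, and the error is at most of the order of the inverse mean degree.
\item In this whole range, the optimal error up to projective maps is of order $N^{-2}$. If $m\ll N^3t_N$ triples may be corrupted, it is of order $(N+m)/N^3$. The upper and lower bounds match without logarithmic factors.
\item In the Gaussian line mixture model with fixed unknown parameters, the hypergraph suffices to attain the Bayes misclassification rate if and only if $N^2t_N\to\infty$.
\end{enumerate}
These results are information-theoretic. We do not give a polynomial-time reconstruction algorithm.

\paragraph{Notation.}
We use $a_N\ll b_N$ for $a_N=o(b_N)$, $a_N\lesssim b_N$ for $a_N=O(b_N)$, and $\asymp$ for equality of orders. Positive constants $c,C$ may change between lines. \emph{With high probability} means with probability $1-o(1)$. An asymptotic estimate holds \emph{for most $i$} if it holds uniformly on a set of $N-o(N)$ indices. We write $x\wedge y=\det(x,y)$, regard $\R^2$ as a subset of the projective plane $\RP$, and denote by $2B$ the disk with the same center as a disk $B$ and twice its radius.

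Section~\ref{sec:lower} gives the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:upper} gives the reconstruction theorem and its application to clustering (Theorems~\ref{thm:main} and~\ref{thm:cluster}). All three are proved in Section~\ref{sec:proofs}, using the geometric lemmas of Appendix~\ref{app}.

\section{Information-theoretic bounds}\label{sec:lower}

Three operations change the sample while barely changing its hypergraph: rounding the coordinates, dilating slightly, and permuting isolated vertices. Each gives a lower bound.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$. Let $t_N,\delta_N>0$, and let $0\le m_N\le N^3$ be integers.
\begin{enumerate}[label=(\roman*)]
\item If $\delta_N\ll(N+m_N)/N^3$, there is a random $m_N$-realization $Y$ such that every estimator $\hat X=\hat X(Y)$ satisfies $\dproj^\varepsilon(\hat X,X)\ge\delta_N$ with high probability.
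\item If $\delta_N\ll m_N/N^3$, then with high probability some $m_N$-realization $Y$ satisfies $\diso^\varepsilon(Y,X)\ge\delta_N/t_N$.
\item If $t_N\lesssim N^{-2}$, there is $c>0$ such that for all large $N$, with probability at least $c$, some $0$-realization $Y$ satisfies $\diso^c(Y,X)\ge c$.
\end{enumerate}
\end{theorem}

Part (i) applies to $\hat X=Y$ and to every function of $H_t(Y)$. Taking $m_N=0$ shows that no estimator based on $H_t(X)$ has error $o(N^{-2})$, even when $f$ is known.

\section{Reconstruction and clustering}\label{sec:upper}

\subsection{Rigidity of the TLS hypergraph}

Our main result matches these bounds.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and assume that
\[
 N^{-2}\ll t_N\ll1,\qquad m_N\ll N^3t_N,\qquad \delta_N\gg\frac{N+m_N}{N^3}.
\]
Then, with high probability, every $m_N$-realization $Y$ satisfies
\[
 \dproj^\varepsilon(Y,X)\le\delta_N
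 \qquad\text{and}\qquad
 \diso^\varepsilon(Y,X)\le\frac{\delta_N}{t_N}.
\]
\end{theorem}

For $m_N=0$, the two errors are $O(N^{-2})$ and $O(1/(N^2t_N))$ in probability. The factor $t_N$ between them has a geometric meaning. Projective maps preserve collinearity, so a projective map at distance $\epsilon$ from the isometries changes a residual of size $t_N$ by only $O(\epsilon t_N)$. The Euclidean structure is thus visible only through the tolerance.

\begin{remark}[Sharpness]
The projective rate is optimal for all $m_N$ in the stated range, by Theorem~\ref{thm:lower}(i). The isometric rate is optimal when $m_N\gtrsim N$, by Theorem~\ref{thm:lower}(ii). We do not prove its optimality for $m_N\ll N$. Part (ii) also shows that the isometric error need not vanish once $m_N\gg N^3t_N$.
\end{remark}

\subsection{Clustering at a fixed noise level}

Consider the model of Example~\ref{ex}, with class densities $f_1,f_2$. As in \cite{AAKL}, the loss is $\Ham^*(\hat Z,Z)=\min\{\Ham(\hat Z,Z),\Ham(3-\hat Z,Z)\}$. It is shown in \cite[Appendix~A]{AAKL} that $f_1(x)>f_2(x)$ exactly when $x$ is strictly closer to $L_1$ than to $L_2$, and symmetrically. Hence the maximum a posteriori label $\tilde Z_i$ is that of the line closest to $X_i$. Its error probability $\perr=\P(\tilde Z_i\ne Z_i)$ is positive, and the aim is to attain it without the coordinates.

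\begin{algorithm}[H]
\small
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\caption{Clustering by realization}\label{alg}
\begin{algorithmic}[1]
\Require A $3$-uniform hypergraph $H$ on $[N]$, threshold $t>0$
\Ensure Labels $\hat Z\in\{1,2\}^N$
\State Choose $Y\in(\R^2)^N$ minimizing $|H_t(Y)\triangle H|$.
\State Among all isometric images of all mixture laws in Example~\ref{ex}, choose one whose bounded Lipschitz distance to the empirical measure of $Y$ is within $1/N$ of the infimum.
\State Label each $i$ by the line of the fitted mixture that is closest to $Y_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cluster}
Let $(Z,X)$ be as in Example~\ref{ex}. Every estimator $\hat Z=\hat Z(X)$ satisfies $\E\Ham^*(\hat Z,Z)\ge N\perr-\sqrt N$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $N^{-2}\ll t_N\ll1$ and $H$ differs from $H_{t_N}(X)$ in at most $m_N\ll N^3t_N$ arbitrarily chosen triples, then Algorithm~\ref{alg} satisfies $N^{-1}\E\Ham^*(\hat Z,Z)\to\perr$.
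\item If $t_N\lesssim N^{-2}$, there is $c>0$ such that for all large $N$, every function $\hat Z$ of $H_{t_N}(X)$ satisfies $N^{-1}\E\Ham^*(\hat Z,Z)\ge\perr+c$.
\end{enumerate}
\end{theorem}

\begin{remark}[Computation and vanishing noise]
Step 1 is a finite search over systems of polynomial inequalities, and we do not know whether it can be carried out efficiently. Since $f$ is fixed, Theorem~\ref{thm:cluster} complements the polynomial-time guarantees of \cite{AAKL} for $\sigma_N\to0$ and does not imply them.
\end{remark}

\section{Proofs}\label{sec:proofs}

We drop the subscript $N$ where convenient.

\subsection{The TLS residual}

For $x=(x_1,x_2,x_3)\in(\R^2)^3$, define
\[
 D(x)=(x_2-x_1)\wedge(x_3-x_1),\qquad
 A(x)=\Bigl[\tfrac{x_1-x_2}{\sqrt2}\ \ \tfrac{x_1+x_2-2x_3}{\sqrt6}\Bigr],\qquad
 w(x)=\sqrt3\,\|A(x)\|,
\]
where $\|\cdot\|$ is the operator norm. The centered scatter matrix of the triple is $AA^\top$, so $\tls(x)$ is the smaller singular value of $A(x)$. In particular, $\tls$ is $1$-Lipschitz on $\R^6$. Since $|D|=\sqrt3\,|\det A|=w\,\tls$,
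\begin{equation}\label{eq:edge}
 \tls(x)\le t\iff |D(x)|\le t\,w(x).
\end{equation}
Where $w>0$, we call $r=D/w$ the \emph{signed residual}. The function $w$ is a seminorm, and it is smooth where the singular values of $A$ differ. This includes a neighborhood of the set $\mathcal C$ of collinear triples whose points are not all equal. For two points $x,y$ we have $w(x,x,y)=\sqrt2\,|x-y|$.

\begin{lemma}\label{lem:residual}
The variable $\tls(X_1,X_2,X_3)$ has a bounded density, and $\P(\tls(X_1,X_2,X_3)\le t)\asymp t$ for $t\le1$.
\end{lemma}

\begin{proof}
The map $x\mapsto((x_1+x_2+x_3)/\sqrt3,A(x))$ is orthogonal. Hence $A(X_1,X_2,X_3)$ has a density that is at most $Ce^{-c\|A\|}$ and is bounded below near some matrix of rank one. In singular value coordinates $s_1>s_2>0$, Lebesgue measure on $2\times2$ matrices has Jacobian proportional to $s_1^2-s_2^2$. Integrating over $s_1$ and the angles gives both claims.
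\end{proof}

\subsection{Information-theoretic analysis}

We use the Moon--Moser bound on clique counts \cite{LS} in its probabilistic form: if a symmetric relation holds between two independent copies of a random variable with probability at most $p\le1/n$, then among $n$ independent copies it holds for no pair with probability at least $\prod_{j<n}(1-jp)$.

\begin{lemma}\label{lem:isolated}
Let $t\lesssim N^{-2}$ and let $B,B'\subset\Omega$ be disjoint disks. Let $n_B$ and $n_{B'}$ count the isolated vertices of $H_t(X)$ located in them, and put $n=\min\{n_B,n_{B'}\}$. Then $\E n\ge cN$ for large $N$.
\end{lemma}

\begin{proof}
Let $p(x)=\P(\tls(x,X_3,X_4)\le t)$. By Lemma~\ref{lem:residual} and Markov's inequality, $p\le Ct$ on at least half of the $f$-mass of each disk. Condition on $X_1\in B$ and $X_2\in B'$ taking values in these sets. Two further points form a hyperedge with $X_1$ or with $X_2$ with probability at most $2Ct$. Thus no pair does so with probability at least $\prod_{j<N}(1-2Cjt)\ge c$. The unconditional probability that some hyperedge contains both $1$ and $2$ is $O(Nt)=o(1)$. Therefore $\E[n_Bn_{B'}]\ge cN^2$, and the claim follows from $n_Bn_{B'}\le Nn$.
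\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

(i) Choose $\eta$ with $\delta\ll\eta\ll(N+m)/N^3$, and partition the plane into square cells of side $\eta$. Call a triple \emph{undecided} if the residual of the centers of its three cells is within $2\eta$ of $t$. The status of any other triple is unchanged when its points move within their cells. By Lemma~\ref{lem:residual}, the number $u$ of undecided triples has mean $O(N^3\eta)=o(N+m)$. Hence $(u-m)_+/N\to0$ in probability.

Let $S$ be the set of vertices of the first $(u-m)_+$ undecided triples in lexicographic order. Put $Y_i=X_i$ for $i\in S$, and let $Y_i$ be the center of the cell of $X_i$ otherwise. Then $Y$ is an $m$-realization.

Condition on all cells, which determine $S$, and on $(X_i)_{i\in S}$. This fixes $\hat X(Y)$. The remaining points are independent, each with density proportional to $f$ on its cell. With high probability, $\sup f\le2\inf f$ on the cells of all but $o(N)$ of them. For those points and any fixed projective map $g$, the event $|g(\hat X_i)-X_i|\le\delta$ has conditional probability $O(\delta^2/\eta^2)=o(1)$.

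Each set $\{(y,x):|g(y)-x|\le\delta\}$ is given by one polynomial inequality of degree at most four, so these sets form a class of bounded Vapnik--Chervonenkis dimension. Symmetrization and the Sauer--Shelah lemma require only independence. They show that the number of indices with $|g(\hat X_i)-X_i|\le\delta$ differs from its conditional mean by $O(\sqrt{N\log N})$ in probability, uniformly in $g$. This number is therefore $o(N)$ for all $g$ with high probability.

(ii) Choose $\delta\ll\eta\ll m/N^3$ and let $Y=(1+\eta/t)X$. A triple can change status only if its residual lies in $[t-\eta,t]$. By Lemma~\ref{lem:residual}, $Y$ is an $m$-realization with high probability. If an isometry brings $Y_i$ and $Y_j$ within $\delta/t$ of $X_i$ and $X_j$, then $|X_i-X_j|\le2\delta/\eta=o(1)$. With high probability, only $o(N^2)$ pairs are this close.

(iii) Apply Lemma~\ref{lem:isolated} to disks of a small radius $\rho$ whose centers are $10\rho$ apart. With probability at least $c$, we have $n\ge cN$. Exchange the positions of $\lfloor n/2\rfloor$ isolated vertices in $B$ with those of as many isolated vertices in $B'$. The result $Y$ is a $0$-realization. Among the indices with $Y_i\in B$, at least $\lfloor n/2\rfloor$ have $X_i\in B$ and as many have $X_i\in B'$. No isometry has error at most $\rho$ at one index of each kind. \qed

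\subsection{Triples near the threshold}

The proof of Theorem~\ref{thm:main} relies on triples whose residual is extremely close to $t$. Since $Y$ may depend on $X$ in any way, we must find such triples inside arbitrary sets of vertices.

A \emph{frame} is a triple of open disks $B_1,B_2,B_3$ with rational centers and radii, such that the closures of the $2B_a$ lie in $\Omega$ and have disjoint projections on one of the coordinate axes. Write $x_a=(u_a,v_a)$, where $u$ is the coordinate along that axis. In this subsection, constants depend on $f$ and the frame.

On $\prod_a2B_a$, both $w$ and $|\partial D/\partial v_a|$ are bounded away from zero. Since $\partial r=(\partial D-r\,\partial w)/w$, there is $\eta_0>0$ such that each $\partial r/\partial v_a$ has a fixed sign and is bounded away from zero wherever $|r|\le\eta_0$. Thus, for every interval $I\subset[-\eta_0,\eta_0]$ and all values of the other five coordinates,
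\begin{equation}\label{eq:slice}
 \bigl|\{v_a:\ x\in\textstyle\prod_b2B_b,\ r(x)\in I\}\bigr|\le C|I|.
\end{equation}

Put $\psi^I=|I|^{-1}1\{r\in I\}$ and $J_\eta=(-\eta,\eta)$. For sets $A_a\subset\{i:X_i\in B_a\}$, define
\[
 e_I(A_1,A_2,A_3)=N^{-3}\sum_{(i,j,k)\in A_1\times A_2\times A_3}\psi^I(X_i,X_j,X_k).
\]

\begin{lemma}\label{lem:transfer}
Fix a frame and deterministic intervals $I_N$ with endpoints tending to $0$ and $|I_N|\gg N^{-2}$. Let $\mathcal D_{N,\eta}$ be the maximum of $e_{J_\eta}-e_{I_N}$ over all $(A_1,A_2,A_3)$. Then, for every $\gamma>0$,
\[
 \lim_{\eta\to0}\limsup_{N\to\infty}\P(\mathcal D_{N,\eta}>\gamma)=0.
\]
\end{lemma}

\begin{proof}
Take $2\eta\le\eta_0$ and $N$ so large that $I_N\subset J_\eta$. For $p\in B_1\times B_2$, let $\ell_p$ be the line through its two points and let $\psi_p^I=\psi^I(p,\cdot)$. For other pairs $p$, let $\psi_p^I=0$. Choose a continuous $\chi\ge1_{B_3}$ with compact support in $2B_3$, and write $\langle\phi,\phi'\rangle=\int\chi\phi\phi'\,dx$. Define
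\[
 \varphi_p=\psi_p^{J_\eta}-\psi_p^{I_N},\qquad
 \mathcal E=N^{-4}\sum_{p,p'}|\langle\varphi_p,\varphi_{p'}\rangle|,
\]
where $p,p'$ range over the pairs $(X_i,X_j)$ with $i\ne j$. We first show that
\begin{equation}\label{eq:energy}
 \lim_{\eta\to0}\limsup_{N\to\infty}\E\,\mathcal E=0.
\end{equation}

Let $I,I'\in\{I_N,J_\eta\}$. By \eqref{eq:slice}, for $x\in2B_3$ the conditional mean of $\psi_p^I(x)$ given either point of $p$ is at most $C$. Hence the terms with $p=p'$ contribute $O(1/(N^2|I_N|))$ to $\E\,\mathcal E$, and the terms with one shared index contribute $O(1/N)$. We split the terms with four distinct indices according to whether the angle between $\ell_p$ and $\ell_{p'}$ is below a fixed $\theta>0$.

\emph{Small angles.} Fix $x$ and $p$. If $\psi_{p'}^{I'}(x)\ne0$, then $d(x,\ell_{p'})\le C\eta$. If the angle is also below $\theta$, the first point of $p'$ lies within $C(\theta+\eta)$ of the line through $x$ parallel to $\ell_p$. This has probability $O(\theta+\eta)$. Integrating over the second point of $p'$, then its first point, then $p$ and $x$, bounds the contribution by $C(\theta+\eta)$.

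\emph{Large angles.} Let $x^*$ be the intersection of the two lines. The function $\chi\psi_p^I\psi_{p'}^{I'}$ is supported within $C\eta/\theta$ of $x^*$, so for small $\eta$ it vanishes unless $x^*\in2B_3$. In that case, the map $\Phi(x)=(r(p,x),r(p',x))$ satisfies $\Phi(x^*)=0$ and $|\Jac\Phi(x^*)|\ge c\theta$, and has uniformly bounded first and second derivatives near $x^*$. It is thus a diffeomorphism on a disk about $x^*$ whose radius depends only on $\theta$ and the frame. Changing variables gives
\[
 \langle\psi_p^I,\psi_{p'}^{I'}\rangle=\frac{\chi(x^*)}{|\Jac\Phi(x^*)|}+o(1)\qquad(\eta\to0),
\]
uniformly in $p,p',I,I'$. The four main terms cancel in $\langle\varphi_p,\varphi_{p'}\rangle$. Letting $\eta\to0$ and then $\theta\to0$ proves \eqref{eq:energy}.

Now let $F_{A_1,A_2}=N^{-2}\sum_{i\in A_1,j\in A_2}\varphi_{(X_i,X_j)}$. Expanding the square gives $\int_{B_3}F_{A_1,A_2}^2\le\mathcal E$ for all $A_1,A_2$ simultaneously. Therefore
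\[
 Q_{A_1,A_2}=\{x\in B_3:F_{A_1,A_2}(x)>\gamma\}
\]
has area at most $\mathcal E/\gamma^2$. Condition on the set of indices with $X_k\in B_3$ and on the positions of all other points. This fixes $\mathcal E$ and the sets $Q_{A_1,A_2}$, while the points in $B_3$ remain independent with a bounded density. There are at most $4^N$ pairs $(A_1,A_2)$ and $2^N$ sets of third indices. Thus the probability that some $Q_{A_1,A_2}$ contains at least $\gamma N$ sample points is at most
\[
 8^N(C\mathcal E/\gamma^2)^{\gamma N}.
\]
This tends to zero when $\mathcal E$ is below a constant depending on $\gamma$.

Finally, with high probability $F_{A_1,A_2}\le C$ on $B_3$ for all $A_1,A_2$, where $C$ does not depend on $\eta$. Indeed, $r$ is Lipschitz on the frame, so $\varphi_p(x)\le2\psi_p^{J_{2\eta}}(x')$ when $|x-x'|\le c\eta$. It then suffices to apply \eqref{eq:slice} and the law of large numbers for U-statistics at the points $x'$ of a finite net. On these events,
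\[
 e_{J_\eta}-e_{I_N}=N^{-1}\sum_{k\in A_3}F_{A_1,A_2}(X_k)\le(1+C)\gamma .
\]
Since $\gamma$ is arbitrary, \eqref{eq:energy} and Markov's inequality complete the proof.
\end{proof}

\subsection{Passage to the limit}\label{sec:limit}

From here through Section~\ref{sec:mainproof}, we work under the hypotheses of Theorem~\ref{thm:main}. After decreasing $\delta_N$ if necessary, we can choose $\omega_N$ so that
\begin{equation}\label{eq:scales}
 (N+m_N)/N^3\ll\omega_N\ll\delta_N\ll t_N\ll1.
\end{equation}
We use four intervals of signed residuals: the \emph{inner windows} $\pm(t-\omega,t)$, which contain only hyperedges, and the \emph{outer windows} $\pm(t,t+\omega)$, which contain none.

Consider deterministic configurations $X\in\Omega^N$, given for infinitely many $N$. We call this sequence \emph{regular} if its empirical measures converge weakly to $f\,dx$ and, for each frame, window and integer $k\ge1$, there is $\eta\le1/k$ with $\mathcal D_{N,\eta}\le1/k$ for all large $N$. Subsequences of regular sequences are regular.

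\begin{lemma}\label{lem:regular}
If measurable sets $\mathcal F_N\subset\Omega^N$ satisfy $\limsup_N\P(X\in\mathcal F_N)>0$, then there is a regular sequence of configurations in these sets.
\end{lemma}

\begin{proof}
Let $q$ be the limit superior, and enumerate the triples (frame, window, $k$). For the $j$th triple, Lemma~\ref{lem:transfer} gives $\eta\le1/k$ with $\limsup_N\P(\mathcal D_{N,\eta}>1/k)\le2^{-j-1}q$. For each $n$, we can therefore find arbitrarily large $N$ and a configuration in $\mathcal F_N$ that meets the first $n$ requirements and whose empirical measure is within $1/n$ of $f\,dx$ in the bounded Lipschitz metric. Let $n\to\infty$.
\end{proof}

Fix a regular sequence $X$ and a sequence $Y$ of $m_N$-realizations. The argument is now deterministic. Suppose that all but $o(N)$ indices are given \emph{marks} $\xi_i$ in a compact metric space $S$. Along a subsequence, the empirical measures of the pairs $(X_i,\xi_i)$ converge weakly to a probability measure $\pi$ on $\Omega\times S$ with first marginal $f\,dx$. We call three elements $(x_a,\xi_a)$ of $\Omega\times S$ \emph{aligned} if $x_1,x_2,x_3$ are distinct and collinear.

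\begin{lemma}\label{lem:lift}
There is a Borel set $\Gamma\subset\Omega\times S$ with $\pi(\Gamma)=1$ and the following property. For every aligned triple $(x_a,\xi_a)$ in $\Gamma$ and each of the four windows, there are indices $i_1,i_2,i_3$, depending on $N$, such that $(X_{i_a},\xi_{i_a})\to(x_a,\xi_a)$ and, for large $N$,
\begin{enumerate}[label=(\roman*)]
\item $r(X_{i_1},X_{i_2},X_{i_3})$ lies in the window;
\item $\{i_1,i_2,i_3\}$ has the same status in $H_t(X)$ and $H_t(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $O$ in a countable base of $S$, let $f_O\le f$ be the density of $\pi(\cdot\times O)$. Let $\Gamma$ consist of the pairs $(x,\xi)$ such that, for every basic $O\ni\xi$, the point $x$ is a Lebesgue point of $f_O$ and $f_O(x)>0$. By the Lebesgue differentiation theorem, each $O$ excludes a $\pi$-null set. Thus $\pi(\Gamma)=1$.

Given an aligned triple in $\Gamma$, choose a frame with $x_a\in B_a$ and basic sets $O_a\ni\xi_a$. Let $R_a\subset B_a$ be the open axis-parallel square of a small side $\rho$ centered at $x_a$. For $\eta\le c\rho$, the set $V_\eta=\{|r|<\eta\}\cap\prod_aR_a$ has volume at least $c\eta\rho^5$. To see this, choose all coordinates other than $v_3$ within $c\rho$ of their central values. Then $D$ vanishes for some $v_3$ within $\rho/4$ of its central value, and $|r|<\eta$ on a surrounding interval of length $c\eta$.

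The part of $R_a$ where $f_{O_a}\le f_{O_a}(x_a)/2$ has area $o(\rho^2)$ as $\rho\to0$. By \eqref{eq:slice}, these parts account for a volume $o(\rho^5)\eta$ of $V_\eta$. For each small $\rho$, we therefore have $(2\eta)^{-1}\int_{V_\eta}\prod_af_{O_a}\ge c'>0$ for all small $\eta$, with $c'$ independent of $\eta$.

Let $A_a=\{i:X_i\in R_a,\ \xi_i\in O_a\}$. The portmanteau theorem gives $\liminf_Ne_{J_\eta}(A_1,A_2,A_3)\ge c'$. By regularity, the same bound holds with $J_\eta$ replaced by the window. Hence at least $c'N^3\omega/2\gg m$ triples in $A_1\times A_2\times A_3$ satisfy (i), and one of them satisfies (ii). Shrinking the $O_a$ and $\rho$ sufficiently slowly with $N$ completes the proof.
\end{proof}

\subsection{Linearization}

A \emph{projective field} is a vector field $\zeta(x)=b+\Lambda x+(c\cdot x)x$ with $b,c\in\R^2$ and $\Lambda\in\R^{2\times2}$. These fields form the Lie algebra of the projective group. We fix a norm on it and write $\exp(\zeta)$ for the projective map generated by $\zeta$. The derivative of $D$ at $x$ in the direction $\xi=(\xi_1,\xi_2,\xi_3)$ is
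\begin{equation}\label{eq:Delta}
 \Delta=(x_3-x_2)\wedge\xi_1+(x_1-x_3)\wedge\xi_2+(x_2-x_1)\wedge\xi_3 .
\end{equation}
The next lemma shows that moving the points cannot compensate for changing the tolerance in \eqref{eq:edge}.

\begin{lemma}\label{lem:blowup}
Let $\omega_N\ll s_N\ll1$. Suppose that points $P_i\in\RP$ and functions $b_N$ on $(\R^2)^3$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item $P_i=X_i+o(1)$ for most $i$, and $|P_i-X_i|\le s$ for at least $N/2$ indices.
\item If $P_i,P_j,P_k\in\R^2$, then $\{i,j,k\}\in H_t(Y)$ if and only if $|D|\le b_N$ at $(P_i,P_j,P_k)$.
\item $(b_N-tw)/s$ converges to a continuous function $\beta$, locally uniformly on a neighborhood of $\mathcal C$.
\end{enumerate}
Then $\beta(x,x,y)=0$ for all distinct $x,y\in\Omega$. If moreover $\beta=0$ on $\mathcal C$, then along a subsequence there is a projective field $\xi$ such that $P_i=X_i+s\,\xi(X_i)+o(s)$ for most $i$.
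\end{lemma}

\begin{proof}
Give the $N-o(N)$ indices with $P_i=X_i+o(1)$ the marks $\xi_i=(P_i-X_i)/s$. We take $S$ to be $\R^2$ compactified by the circle of directions at infinity. Pass to a subsequence and take $\pi$ and $\Gamma$ from Lemma~\ref{lem:lift}. For the index triples supplied by that lemma, write $X_*$ and $P_*$ for the corresponding triples of points. In every window,
\begin{equation}\label{eq:window}
 D(X_*)=\pm t\,w(X_*)+o(s),
\end{equation}
where the sign is that of the window.

We first show that all marks in $\Gamma$ are finite. Suppose that $(x_3,\xi_3)\in\Gamma$, where $\xi_3$ is the direction of a unit vector $v$. By (a), the points carrying a finite mark include a set of positive area. In polar coordinates about $x_3$, we can therefore find two such points $x_1,x_2\ne x_3$ on a line through $x_3$ that is not parallel to $v$. Apply Lemma~\ref{lem:lift} with the inner window whose sign is that of $(x_2-x_1)\wedge v$. With $\ell=|P_{i_3}-X_{i_3}|$ we have $s\ll\ell\ll1$, and
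\begin{align*}
 D(P_*)&=D(X_*)+\ell\bigl((x_2-x_1)\wedge v+o(1)\bigr),\\
 b_N(P_*)&=t\,w(X_*)+O(s+t\ell)=t\,w(X_*)+o(\ell).
\end{align*}
By \eqref{eq:window}, $|D(P_*)|>b_N(P_*)$ for large $N$. This is impossible, because the triple is a hyperedge of both hypergraphs.

Now take any aligned triple in $\Gamma$. Since its marks are finite, $w$ is Lipschitz and $t\to0$,
\[
 D(P_*)=D(X_*)+s\Delta+o(s),\qquad b_N(P_*)=t\,w(X_*)+s\beta+o(s),
\]
where $\Delta$ and $\beta$ are evaluated at the aligned triple. For the two windows with the sign of $\Delta$ (either sign if $\Delta=0$), this gives
\[
 |D(P_*)|-b_N(P_*)=s\bigl(|\Delta|-\beta+o(1)\bigr).
\]
The left side is nonpositive for the inner window and positive for the outer window. Hence
\begin{equation}\label{eq:key}
 |\Delta|=\beta\qquad\text{on every aligned triple in }\Gamma.
\end{equation}

On almost every line meeting $\Omega$, almost every point of $\Omega$ carries a mark in $\Gamma$. Fix such a line and choose one mark at each of these points. A subset of $\R^4$ has at most countably many isolated points, so all but countably many of the chosen pairs $(x,\xi)$ are limits of other chosen pairs $(x_n,\xi_n)$. Apply \eqref{eq:key} to $(x,\xi)$, $(x_n,\xi_n)$ and a fixed chosen pair $(y,\xi')$ with $y\ne x$. By \eqref{eq:Delta}, $\Delta\to0$, so $\beta(x,x,y)=0$. The pairs $(x,y)$ obtained in this way are dense in $\Omega^2$, which proves the first claim.

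If $\beta=0$ on $\mathcal C$, then \eqref{eq:key} and Lemma~\ref{lem:field} show that $\pi$ is carried by the graph of a projective field $\xi$. Weak convergence gives $\xi_i=\xi(X_i)+o(1)$ for most $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

The set of samples for which the conclusion fails is semialgebraic, hence measurable. If the theorem were false, Lemma~\ref{lem:regular} would give a regular sequence $X$ and $m_N$-realizations $Y$ that violate the conclusion. It therefore suffices to show, for any such sequences, that along a subsequence there are projective maps $g_N$ and isometries $T_N$ with
\begin{equation}\label{eq:goal}
 g_N\to\mathrm{id},\qquad g_NT_NY_i=X_i+o(\delta),\qquad T_NY_i=X_i+o(\delta/t)\qquad\text{for most }i.
\end{equation}
We pass to subsequences without comment.

We may assume that no three points of $Y$ are collinear. Indeed, a slight contraction leaves $H_t(Y)$ unchanged and makes every residual differ from $t$, after which we perturb the points. All displacements can be kept below $N^{-3}$, so \eqref{eq:goal} is unaffected.

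\paragraph{Step 1: Normalization.}
Forster's theorem \cite{Forster} states that if any three of $y_1,\dots,y_N\in\R^3$ are linearly independent and $N\ge3$, then there is an invertible matrix $R$ for which the unit vectors $z_i=Ry_i/|Ry_i|$ satisfy
\begin{equation}\label{eq:forster}
 N^{-1}\sum_iz_iz_i^\top=\tfrac13I_3 .
\end{equation}
Apply it to $y_i=(Y_i,1)$. Condition \eqref{eq:forster} is invariant under orthogonal maps. By the QR decomposition, we may thus take $R$ upper triangular with $R_{33}=1$, so that it acts on the plane as an affine map. Take the singular value decomposition of its linear part and discard the left orthogonal factor. We obtain points $U_i\in\R^2$ such that $z_i=(U_i,1)/|(U_i,1)|$ satisfies \eqref{eq:forster} and
\[
 Y_i'=K_NU_i,\qquad K_N=\operatorname{diag}(1,\kappa_N),\quad 0<\kappa_N\le1,
\]
is the image of $Y_i$ under a similarity. Define $\tau=\tau_N$ so that this similarity has ratio $\kappa_N\tau/t$. Then $H_t(Y)=H_{\kappa_N\tau}(Y')$, and \eqref{eq:edge} gives
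\begin{equation}\label{eq:Uedge}
 \{i,j,k\}\in H_t(Y)\iff|D(U_i,U_j,U_k)|\le\tau\,w(K_NU_i,K_NU_j,K_NU_k).
\end{equation}
Assume that $\kappa_N\to\kappa\in[0,1]$ and put $K=\operatorname{diag}(1,\kappa)$. Use the points $U_i\in\RP$ as marks, and let $\mu$ be the second marginal of the limit $\pi$. By \eqref{eq:forster}, $\mu$ is not carried by a projective line.

We claim that $\tau\to0$. Otherwise, assume that $\tau\ge\tau_0>0$. Since $\mu(\R^2)>0$, some open disk of radius $\tau_0/2$ contains at least $cN$ of the $U_i$. The corresponding $Y_i'$ lie within $\kappa_N\tau/2$ of a horizontal line, so all their triples are hyperedges. On the other hand, $|H_t(X)|=o(N^3)$, because $t\to0$ and the empirical measures of $X$ converge to a density. Thus $|H_t(Y)|\le|H_t(X)|+m=o(N^3)$, a contradiction.

\paragraph{Step 2: Convergence to a projective map.}
Since $w$ is a seminorm, \eqref{eq:Uedge} implies $|\det(z_i,z_j,z_k)|\le C\tau\to0$ for every hyperedge of $H_t(Y)$. Lemma~\ref{lem:lift} with an inner window shows that every aligned triple in $\Gamma$ has collinear marks. By Lemma~\ref{lem:projective}, $\pi$ is carried by the graph of a projective map $g_0$. Therefore
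\begin{equation}\label{eq:coarse}
 g_0^{-1}(U_i)=X_i+o(1)\qquad\text{for most }i.
\end{equation}

\paragraph{Step 3: Convergence to an isometry.}
Let $g$ be a projective map with matrix $M$ and affine denominator $h$, so that $\Jac g=\det M/h^3$. Then $D(gx_1,gx_2,gx_3)=D(x)\det M/\prod_ah(x_a)$. Define
\[
 w_{K,g}(x)=w(Kgx_1,Kgx_2,Kgx_3)\,\frac{\prod_a|h(x_a)|}{|\det M|}
 =w(Kgx_1,Kgx_2,Kgx_3)\prod_a|\Jac g(x_a)|^{-1/3}.
\]
The denominators cancel by the homogeneity of $w$, so this extends to a function that is continuous in $(K,g,x)$ everywhere. By \eqref{eq:Uedge}, condition (b) of Lemma~\ref{lem:blowup} holds for $P_i=g^{-1}(U_i)$ and $b_N=\tau\,w_{K_N,g}$.

Fix a compact neighborhood of $g_0$ in the projective group. Let $\rho_N$ be the infimum of the numbers $\rho$ for which some $g$ in this neighborhood satisfies $|g^{-1}(U_i)-X_i|\le\rho$ for at least $N/2$ indices. By \eqref{eq:coarse}, $\rho_N\to0$. Put
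\[
 s=2\rho_N+\tau+t,
\]
and choose a map $g_N$ that achieves the bound $s$. By \eqref{eq:coarse}, any limit of the $g_N$ agrees with $g_0$ on a closed set of $f$-mass at least $1/2$, and hence equals $g_0$. Thus $g_N\to g_0$, and $P_i=g_N^{-1}(U_i)$ satisfies (a). Assume that $\tau/s\to a$ and $t/s\to a'$. Then (c) holds with $\beta=a\,w_{K,g_0}-a'w$.

Let $M$ and $h$ now belong to $g_0$. The identity $\beta(x,x,y)=0$ reads
\begin{equation}\label{eq:metric}
 a\,|Kg_0x-Kg_0y|\,h(x)^2|h(y)|=a'\,|\det M|\,|x-y|
\end{equation}
for distinct $x,y\in\Omega$ with $h(x)h(y)\ne0$. Since $Kg_0$ is not constant, $a$ and $a'$ are either both zero or both positive.

If they are positive, exchanging $x$ and $y$ in \eqref{eq:metric} gives $|h(x)|=|h(y)|$. So $g_0$ is affine, and we normalize $h=1$. Then \eqref{eq:metric} says that $Kg_0$ is a similarity of ratio $\lambda=a'|\det M|/a$. It follows that $a\,w_{K,g_0}=a'w$. Taking determinants also gives $\lambda^2=\kappa|\det M|$, so that
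\begin{equation}\label{eq:ratio}
 \lambda=\kappa a/a'=\lim_N\kappa_N\tau/t .
\end{equation}

In both cases $\beta=0$, and Lemma~\ref{lem:blowup} supplies a projective field $\xi$. The maps $\tilde g_N=g_N\exp(s\xi)$ converge to $g_0$ and satisfy $\tilde g_N^{-1}(U_i)=X_i+o(s)$ for most $i$. Hence $\rho_N=o(s)$, which forces $a+a'=1$. Thus the positive case holds, and $s\asymp t$.

Apply the similarity $\frac{\lambda t}{\kappa_N\tau}(Kg_0)^{-1}$ to the identity $Y_i'=K_N\tilde g_N(X_i+o(t))$. The left side becomes an isometric image of $Y_i$. By \eqref{eq:ratio}, the projective map on the right then converges to the identity. We have found isometries $T_N$ and projective fields $\zeta_N\to0$ such that
\begin{equation}\label{eq:middle}
 \exp(-\zeta_N)T_NY_i=X_i+o(t)\qquad\text{for most }i.
\end{equation}

\paragraph{Step 4: The rates.}
Call a number $s>0$ \emph{admissible} if there are an isometry $T$ and a projective field $\zeta$ with $\|\zeta\|\le s/t$ such that $|\exp(-\zeta)TY_i-X_i|\le s$ for at least $N/2$ indices. Let $s^*$ be the infimum of the admissible numbers. By \eqref{eq:middle}, $s^*=o(t)$. Put
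\[
 s=2s^*+\delta,\qquad\epsilon=s/t\to0 .
\]
Then $s$ is admissible. Write the corresponding isometry and field as $T_N$ and $\epsilon\zeta_N$, where $\|\zeta_N\|\le1$, and assume that $\zeta_N\to\zeta$.

We apply Lemma~\ref{lem:blowup} with $P_i=\exp(-\epsilon\zeta_N)T_NY_i$ and $b_N=t\,w_{I_2,\exp(\epsilon\zeta_N)}$. To check (a), note that $T_N$ differs from the isometry in \eqref{eq:middle} by an isometry that moves at least $N/2-o(N)$ of the $X_i$ by $o(1)$, and which therefore tends to the identity. Condition (b) holds as in Step 3. Since $w$ is smooth near $\mathcal C$, condition (c) holds with
\[
 \beta=\frac{d}{d\epsilon}\Big|_{\epsilon=0}w_{I_2,\exp(\epsilon\zeta)}.
\]
After division by $w(x,x,y)$, the identity $\beta(x,x,y)=0$ becomes
\[
 \frac{(x-y)\cdot(\zeta(x)-\zeta(y))}{|x-y|^2}=\tfrac23\dv\zeta(x)+\tfrac13\dv\zeta(y).
\]
Letting $y\to x$ along a unit vector $v$ gives $v\cdot\nabla\zeta(x)v=\dv\zeta(x)$. Summing over an orthonormal basis shows that $\dv\zeta=0$. Thus $\nabla\zeta$ is antisymmetric throughout $\Omega$, so $\zeta$ generates isometries. Consequently $\beta=0$, and the lemma supplies a projective field $\xi$. Define
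\[
 \tilde T_N=\exp(-\epsilon\zeta)T_N,\qquad
 \tilde g_N=\exp(-s\xi)\exp(-\epsilon\zeta_N)\exp(\epsilon\zeta).
\]
Then $\tilde T_N$ is an isometry, $\tilde g_N$ is within $O(s)+o(\epsilon)=o(s/t)$ of the identity, and
\[
 \tilde g_N\tilde T_NY_i=\exp(-s\xi)P_i=X_i+o(s)\qquad\text{for most }i.
\]
Hence $s^*=o(s)$, which forces $s/\delta\to1$. The maps $\tilde g_N$ and $\tilde T_N$ therefore satisfy \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}

Let $\gamma=|f_1-f_2|/(f_1+f_2)$, and put $R(z)=\sum_i\gamma(X_i)1\{z_i\ne\tilde Z_i\}$ for $z\in\{1,2\}^N$. Given $X$, the variable $\Ham(z,Z)$ is a sum of independent Bernoulli variables, with mean $\E[\Ham(\tilde Z,Z)\mid X]+R(z)$ and variance at most $N/4$. Hence every $\hat Z=\hat Z(X)$ satisfies
\begin{equation}\label{eq:risk}
 \E\Ham^*(\hat Z,Z)\ge N\perr+\E\min\{R(\hat Z),R(3-\hat Z)\}-\sqrt N .
\end{equation}
This proves the first assertion.

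(i) The configuration $Y$ found by the algorithm is a $2m_N$-realization. By Theorem~\ref{thm:main}, every subsequence has a further subsequence along which, almost surely, the empirical measures of $X$ converge to $f\,dx$ and some isometries satisfy $T_NY_i=X_i+o(1)$ for most $i$. The criteria in steps 2 and 3 are invariant under isometries, so we may take $T_N=\mathrm{id}$. The true law is a candidate in step 2, so the fitted laws converge weakly to $f\,dx$.

Each fitted law has the form $\mu_N*N(0,\sigma_N^2I_2)$, where $\mu_N$ is carried by two lines and is symmetric about their intersection. Tightness of the fitted laws implies that these centers and the $\sigma_N$ are bounded, and then that the $\mu_N$ are tight. Consider any joint limit $\mu'$, $\sigma'$ of these objects and of the lines. Then $\mu'*N(0,\sigma'^2I_2)=\mu*N(0,\sigma^2I_2)$, where $\mu$ is the law of $V_1v_{Z_1}$.

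If $\sigma'\ne\sigma$, characteristic functions show that one of $\mu,\mu'$ is a nondegenerate Gaussian convolution of the other. This is impossible for a measure carried by two lines. Hence $\mu'=\mu$ and the limiting center is $0$. Since $\mu$ charges both sets $L_k\setminus\{0\}$, the limiting lines are $L_1,L_2$. The points equidistant from these lines form a null set, so $\Ham^*(\hat Z,\tilde Z)=o(N)$. Bounded convergence gives $\E\Ham^*(\hat Z,Z)\le N\perr+o(N)$. It also gives the matching lower bound, by the first assertion applied to $\tilde Z$.

(ii) Choose disks $B,B'$ on which $\gamma\ge\gamma_0>0$ and the closest lines are $L_1$ and $L_2$, respectively. With $n$ as in Lemma~\ref{lem:isolated}, match $n$ isolated points in $B$ with $n$ isolated points in $B'$, by a rule that depends only on the unordered point set. Exchange the two indices in each pair independently with probability $1/2$. This preserves the law of $X$ and leaves $H_t(X)$, and hence $\hat Z$, unchanged.

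For any fixed label vector, at least one of the two assignments of each pair produces a disagreement with $\tilde Z$. Thus each of $R(\hat Z)$ and $R(3-\hat Z)$ is at least $\gamma_0$ times a conditionally $\mathrm{Bin}(n,1/2)$ variable. It follows that
\[
 \E\min\{R(\hat Z),R(3-\hat Z)\}\ge\gamma_0\bigl(\E n/2-\sqrt N\bigr)\ge cN,
\]
and \eqref{eq:risk} completes the proof. \qed

\appendix

\section{Geometric analysis}\label{app}

The limits in Section~\ref{sec:limit} may assign several marks to a point, and are not known in advance to be continuous or injective. We prove the required versions of the fundamental theorem of projective geometry, beginning with a coloring lemma.

\begin{lemma}\label{lem:color}
Let $E_1,E_2,E_3\subset\Omega$ be measurable sets of positive area that cover $\Omega$ up to a null set. Then there are distinct collinear points $x_a\in E_a$, $a=1,2,3$.
\end{lemma}

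\begin{proof}
Suppose not. Let $O_a$ be the largest open subset of $\Omega$ in which $E_a$ is null. The open sets $M_1=O_2\cap O_3$, $M_2=O_1\cap O_3$ and $M_3=O_1\cap O_2$ are disjoint.

First, the open segment between distinct density points $p$ of $E_1$ and $q$ of $E_2$ lies in $O_3$. Indeed, let $E_1',E_2'$ be the parts of $E_1,E_2$ in small disjoint disks about $p,q$, and let $0<\lambda<1$. The sets $(1-\lambda)(E_1'-p)$ and $-\lambda(E_2'-q)$ both have density one at $0$. So they overlap in positive area, and still do after a small translation of one of them. Hence $(1-\lambda)E_1'+\lambda E_2'$ contains a neighborhood of $(1-\lambda)p+\lambda q$. This neighborhood cannot meet $E_3$.

Second, $O_3\subset M_1\cup M_2$. Given $x\in O_3$, choose $p,q\in E_3$ so that $x,p,q$ are not collinear. The directions seen from $p$ and from $q$ form smooth coordinates near $x$. Take a small coordinate rectangle in $O_3$ around $x$. No coordinate segment contains distinct points of $E_1$ and $E_2$. So on almost every such segment, one of these sets has full measure and the other is empty. Thus $1_{E_1}=1-1_{E_2}$ is almost everywhere a function of the first coordinate alone, and also of the second alone. It is therefore almost everywhere constant on the rectangle.

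These two facts show that $M_1\cup M_2\ne\emptyset$, and the same holds for the other pairs. So two of the $M_a$ are nonempty, say $M_1$ and $M_2$. Any $p\in M_1$ and $q\in M_2$ are density points of $E_1$ and $E_2$. The segment $[p,q]$ is then covered by the disjoint open sets $M_1,M_2$ and meets both, a contradiction.
\end{proof}

In the next two lemmas, $\pi$ is a probability measure on $\Omega\times S$ with first marginal $f\,dx$, and $\Gamma$ is a Borel set with $\pi(\Gamma)=1$. Disintegrate $\pi=f(x)\,dx\,\pi_x(d\xi)$. For a Borel set $S'\subset S$, put
\[
 E(S')=\bigl\{x\in\Omega:\ \pi_x\{\xi\in S':(x,\xi)\in\Gamma\}>0\bigr\}.
\]
Every point of $E(S')$ carries a mark from $S'$ in $\Gamma$. This set has positive area if $\pi(\Omega\times S')>0$, and $E(S)$ has full measure in $\Omega$.

\begin{lemma}\label{lem:projective}
Let $S=\RP$. Suppose that every aligned triple in $\Gamma$ has collinear marks, and that the second marginal $\mu$ of $\pi$ is not carried by a line. Then $\Gamma$ lies in the graph of a projective map.
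\end{lemma}

\begin{proof}
By Lemma~\ref{lem:color}, applied to the sets $E(S_a)$, any Borel partition $S_1,S_2,S_3$ of $\RP$ into sets of positive $\mu$-mass admits collinear points $z_a\in S_a$. If $\mu$ had an atom $z$, we could take $S_1=\{z\}$ and form $S_2,S_3$ by splitting the lines through $z$ into two families. This partition admits no such points, so $\mu$ has no atoms. If $\mu$ charged a line, we could split that line into $S_1,S_2$ and take its complement as $S_3$, with the same contradiction. Thus $\mu$ charges no line.

We can therefore choose $(p_a,q_a)\in\Gamma$, $a=1,2,3$, such that neither the $p_a$ nor the $q_a$ are collinear. Take a projective chart $(u,v)$ in which $p_3$ is the origin and $p_1,p_2$ are the points at infinity of the axes. Take the analogous chart $(u',v')$ for the $q_a$. Let $R\subset\Omega$ be an open rectangle in the first chart that avoids the axes. Consider the elements of $\Gamma$ over $R$ whose marks have finite nonzero coordinates, which excludes only a $\pi$-null set.

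If two such elements have distinct base points with the same value of $u$, of $v$ or of $u/v$, then they are aligned with one of the $(p_a,q_a)$. Their marks thus have the same value of $u'$, of $v'$ or of $u'/v'$, respectively. By Fubini's theorem, the mark is almost everywhere on $R$ equal to $(F(u),G(v))$, for measurable nonvanishing functions $F,G$. Moreover, for each $\lambda$ near $1$,
\[
 \frac{F(\lambda u)}{F(u)}=\frac{G(\lambda v)}{G(v)}\qquad\text{for almost all }(u,v)\in R\cap\lambda^{-1}R.
\]
Both sides must equal a constant $c(\lambda)$ almost everywhere. The function $c$ is measurable and satisfies $c(\lambda\lambda')=c(\lambda)c(\lambda')$ near $1$, so $c(\lambda)=\lambda^\gamma$ for some real $\gamma$. It follows that $F$ and $G$ are almost everywhere constant multiples of $|u|^\gamma$ and $|v|^\gamma$.

On almost every line $v=ku+l$ meeting $R$, the functions $1$, $|u|^\gamma$ and $|ku+l|^\gamma$ are then linearly dependent. Differentiating this dependence for a line with $kl\ne0$ gives $\gamma\in\{0,1\}$. Since $\mu$ has no atoms, $\gamma=1$. So there is a projective map $g$ with $(y,g(y))\in\Gamma$ for almost every $y\in R$.

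Finally, let $(x,z)\in\Gamma$. There are two distinct lines through $x$, each containing two such points $y\ne x$. The mark $z$ lies on the images of both lines under $g$, so $z=g(x)$.
\end{proof}

\begin{lemma}\label{lem:field}
Let $S=\R^2$. If the quantity $\Delta$ in \eqref{eq:Delta} vanishes on every aligned triple in $\Gamma$, then $\pi$ is carried by the graph of a projective field.
\end{lemma}

\begin{proof}
For marks $\xi_-,\xi_0,\xi_+$ at the points $x-y$, $x$, $x+y$, the hypothesis reads
\begin{equation}\label{eq:midpoint}
 y\wedge(\xi_--2\xi_0+\xi_+)=0.
\end{equation}
Let $B$ be a disk with $2B\subset\Omega$. Choose $n$ so large that $E=E(\{|\xi|\le n\})$ satisfies $|2B\setminus E|<|B|/4$. For each $x\in B$, comparing areas gives some $y\ne0$ for which $x\pm y$ and $x\pm y^\perp$ all lie in $E$, where $y^\perp$ is $y$ rotated by a right angle. Applying \eqref{eq:midpoint} to $y$ and $y^\perp$ shows that $x$ carries at most one mark, and that this mark has norm at most $2n$. Thus the mark is almost everywhere a locally bounded measurable function $\xi=(\xi^1,\xi^2)$ on $\Omega$.

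Letting the length of $y$ tend to zero in \eqref{eq:midpoint} gives $y\wedge\partial_y^2\xi=0$ in the sense of distributions, for every $y$. With subscripts denoting partial derivatives, the coefficients of this cubic form in $y$ give
\[
 \xi^2_{11}=0,\qquad\xi^1_{22}=0,\qquad\xi^1_{11}=2\xi^2_{12},\qquad\xi^2_{22}=2\xi^1_{12}.
\]
Put $c^1=\xi^2_{12}$ and $c^2=\xi^1_{12}$. Differentiating these equations yields $c^1_1=c^2_2=0$, $c^2_1=2c^1_2$ and $c^1_2=2c^2_1$. Hence $c=(c^1,c^2)$ is constant. All second derivatives of $\xi(x)-(c\cdot x)x$ then vanish on $\Omega$, so this function is affine.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}\small
\bibitem{Agarwal} Agarwal, S., Lim, J., Zelnik-Manor, L., Perona, P., Kriegman, D., Belongie, S.: Beyond pairwise clustering. In: IEEE CVPR (2005)
\bibitem{Ahn} Ahn, K., Lee, K., Suh, C.: Information-theoretic limits of subspace clustering. In: IEEE ISIT (2017)
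\bibitem{ADSW} Ai, A., Dvir, Z., Saraf, S., Wigderson, A.: Sylvester--Gallai type theorems for approximate collinearity. Forum Math. Sigma \textbf{2}, e3 (2014)
\bibitem{AAKL} Alaluusua, K., Avrachenkov, K., Vinay Kumar, B.R., Leskel\"a, L.: Consistent line clustering using geometric hypergraphs. arXiv:2505.24868 (2025)
\bibitem{Berman} Berman, L., Lundqvist, S., Schulze, B., Servatius, B., Servatius, H., Stokes, K., Whiteley, W.: Projective rigidity of point-line configurations in the plane. arXiv:2407.17836 (2024)
\bibitem{ChenLerman} Chen, G., Lerman, G.: Foundations of a multi-way spectral clustering framework for hybrid linear modeling. Found. Comput. Math. \textbf{9} (2009)
\bibitem{CPZ} Cohen, A., Pohoata, C., Zakharov, D.: A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253 (2023)
\bibitem{CG} Conlon, D., Gowers, W.T.: Freiman homomorphisms on sparse random sets. arXiv:1603.01734 (2016)
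\bibitem{Dani} Dani, V., D\'iaz, J., Hayes, T.P., Moore, C.: Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier. arXiv:2107.14323 (2021)
\bibitem{DDGG} Devillers, O., Duchon, P., Glisse, M., Goaoc, X.: On order types of random point sets. arXiv:1812.08525 (2018)
\bibitem{DGOS} Dvir, Z., Garg, A., Oliveira, R., Solymosi, J.: Rank bounds for design matrices with block entries and geometric applications. arXiv:1610.08923 (2016)
\bibitem{EJ} Ellenberg, J.S., Jain, L.: Convergence rates for ordinal embedding. arXiv:1904.12994 (2019)
\bibitem{Forster} Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. System Sci. \textbf{65} (2002)
\bibitem{Goaoc} Goaoc, X., Hubard, A., de Joannis de Verclos, R., Sereni, J.-S., Volec, J.: Limits of order types. arXiv:1811.02236 (2018)
\bibitem{GSW} Guth, L., Solomon, N., Wang, H.: Incidence estimates for well spaced tubes. Geom. Funct. Anal. \textbf{29} (2019)
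\bibitem{HJM} Huang, H., Jiradilok, P., Mossel, E.: Denoising distances beyond the volumetric barrier. arXiv:2604.00432 (2026)
\bibitem{LS} Lov\'asz, L., Simonovits, M.: On the number of complete subgraphs of a graph II. In: Studies in Pure Mathematics. Birkh\"auser (1983)
\bibitem{Moriya} Moriya, N.: Probabilistic geometric degeneracies in sampled data. arXiv:2612.09787 (2026)
\bibitem{Roth} Roth, K.F.: On a problem of Heilbronn, II. Proc. London Math. Soc. (3) \textbf{25} (1972)
\bibitem{Sarkar} Sarkar, S.: Collinear triples, cubic curves, and long lines. arXiv:2612.21250 (2026)
\bibitem{SB} Silverman, B., Brown, T.: Short distances, flat triangles and Poisson limits. J. Appl. Probab. \textbf{15} (1978)
\end{thebibliography}

\end{document}
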